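# MAJORIZATION AND SHARP PROBABILITIES FOR THE CONDITIONING OF MULTIVARIATE TRIGONOMETRIC SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the solution $p$ of a complex linear system $Ap=y$ and its perturbation be drawn independently and uniformly from balls centered at the origin. We prove that, for every $C>1$, the probability that the relative errors satisfy $\|\Delta p\|>C\|\Delta y\|$ is a Schur-convex function of the squared singular values of $A$. This gives the best possible bound in terms of the dimension and the Frobenius and spectral norms. We apply it to sampling $d$-variate trigonometric polynomials with a cube of $n$ frequencies at $r$ knots with separation of order $r^{-1/d}$. The growth restrictions in a theorem of Böttcher and Potts reduce to $r\to\infty$, and we find the exact exponential rate of the failure probability if $r/n\to0$ and the exact worst-case rate if $r/n\to\infty$. For arbitrary knots and weights we obtain a necessary and sufficient condition.

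**Key words.** condition number, majorization, stable rank, Toeplitz matrix, nonuniform sampling, large sieve

**AMS subject classifications.** 65F35, 15A12, 60E15, 47B35, 94A20

## 1. The general setting

Let $A:\mathbb C^n\to\mathbb C^m$, $n\ge2$, be a nonzero linear operator. Let $p$ and $\widetilde p$ be independent and uniformly distributed in two Euclidean balls centered at the origin. The relative errors are $\|\Delta p\|=\|\widetilde p\|/\|p\|$ and $\|\Delta y\|=\|A\widetilde p\|/\|Ap\|$. For $C>1$ we study the failure probability
$$F(A,C)=\mathbb P\big(\|\Delta p\|>C\|\Delta y\|\big).$$
Write $s(A)=\|A\|_{\rm F}^2/\|A\|^2$ for the stable rank. Using a variance estimate from [2], Böttcher and Potts [3, (1.6), (1.7)] showed that
$$\|\Delta p\|^2\le\frac{s(A)/n+\varepsilon}{s(A)/n-\varepsilon}\,\|\Delta y\|^2\quad\text{with probability at least}\quad\Big(1-\frac2{(n+2)\varepsilon^2}\Big)_+^2\tag{1.1}$$
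for $0<\varepsilon<s(A)/n$. Their sampling theorems rest on this inequality.

We determine the optimal replacement for (1.1). Let $\lambda(A)=(\lambda_1,\dots,\lambda_n)$ consist of the eigenvalues of $A^*A/\|A\|_{\rm F}^2$ in decreasing order. For two such vectors, $\lambda\prec\lambda'$ means that $\lambda_1+\dots+\lambda_j\le\lambda'_1+\dots+\lambda'_j$ for all $j$.

**THEOREM 1.1.** *If $A$ and $A'$ are nonzero operators defined on $\mathbb C^n$ and $\lambda(A)\prec\lambda(A')$, then*
$$F(A,C)\le F(A',C)\quad\text{for every }C>1.$$

Let $\Psi_{n,k}(C)$ be the failure probability of an orthogonal projection of rank $k$ in $\mathbb C^n$. Then $\Psi_{n,n}=0$. For $k<n$ we have $\Psi_{n,k}(C)=\mathbb P(B>C^2\widetilde B)$ with independent ${\rm Beta}(k,n-k)$ variables $B,\widetilde B$; see (3.1).

**COROLLARY 1.2.** *Let $s=s(A)$, $k=\lfloor s\rfloor$, and $C>1$. Among all operators on $\mathbb C^n$ of stable rank $s$, the failure probability is maximized by ${\rm diag}(1,\dots,1,\sqrt{s-k},0,\dots,0)$ with $k$ ones (the identity if $s=n$). Moreover,*
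$$\Psi_{n,\,{\rm rank}\,A}(C)\le F(A,C)\le\Psi_{n,k}(C)\le\frac1{1+C^2}\Big(\frac{2C}{1+C^2}\Big)^{2k-2}\le\frac12\Big(\frac{2C}{1+C^2}\Big)^{2k},\tag{1.2}$$
$$F(A,C)\ge(1-C^2s/n)_+^{\,n-1}.\tag{1.3}$$

Thus no bound that uses only $n$, $\|A\|_{\rm F}$, and $\|A\|$ can improve on the first assertion of the corollary. The main application is Theorem 7.1, which sharpens [3, Theorem 6.1].

Exponential decay as such is accessible by known tools. Inequalities of Hanson–Wright type [7], for instance that of Cortinovis and Kressner [4], lead to bounds $c_1\exp(-c_2(C-1)^2s)$ for $C\le2$. Together with the large sieve, these would already remove the growth restrictions in [3]. They do not identify the extremal operators or the exact exponents.

The closest majorization results we know concern a single weighted sum of gamma variables. See Bock, Diaconis, Huffer, and Perlman [1], Roosta-Khorasani and Székely [13], and Yu [15]. Hallman [6] found the extremal spectrum of Corollary 1.2 for Gaussian trace estimation beyond a certain error threshold. In those problems the distribution functions cross, so the direction of the comparison depends on the threshold. Theorem 1.1 concerns a quotient of two normalized forms and holds for all $C>1$. For gamma sums with two terms, a comparison of quotients follows from the star ordering of Kochar and Xu [8].

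Our proof varies two weights at a time, as does Proschan's proof of his peakedness theorem [12]. His symmetry assumption fails in our problem, and Lemma 2.1 takes its place.

## 2. Slices of boxes

We use Prékopa's theorem [11]: integrating a log-concave function over some of its variables gives a log-concave function.

**LEMMA 2.1.** *Let $k\ge2$, let $h_1,\dots,h_k>0$, and let $0<t<\sum h_i$. Suppose $Z$ is uniformly distributed on*
$$\{z\in\mathbb R^k:\ |z_i|\le h_i\ \text{for all }i,\ \ z_1+\dots+z_k=t\}.$$
*If $b_1,\dots,b_k$ are distinct nonnegative numbers, then $\sum b_iZ_i$ has a density $\varphi$ such that $\varphi(u)\ge\varphi(-u)$ for all $u\ge0$.*

*Proof.* Let $\rho$ be an even log-concave function on $\mathbb R^2$. We say that $\rho$ *favors* a basis $(v,w)$ if
$$\rho(\alpha v+\beta w)\ge\rho(\alpha v-\beta w)\quad\text{for all }\alpha,\beta\ge0.$$
Since $\rho$ is even, this is equivalent to $\rho(|\alpha|v+|\beta|w)\ge\rho(\alpha v+\beta w)$ for all real $\alpha,\beta$. We need two facts.

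(i) *If $\rho$ favors $(v,w)$, and $v,w$ have nonnegative coordinates in a basis $(v',w')$, then $\rho$ favors $(v',w')$.*

We work in the coordinates of $(v',w')$ and must show that $\rho(a,b)\ge\rho(a,-b)$ for $a,b\ge0$. The case $ab=0$ is trivial. Otherwise write $x=(a,-b)=\alpha v+\beta w$ and put $x'=|\alpha|v+|\beta|w$. By the triangle inequality, $x'=(\xi a,\eta b)$ with $\xi,\eta\ge1$. The set $\{\rho\ge\rho(x)\}$ is convex and symmetric about the origin, and it contains $x$ and $x'$. We have
$$(a,b)=\frac2{\xi+\eta}\,x'+\frac{\eta-\xi}{\xi+\eta}\,x,\qquad 2+|\eta-\xi|\le\xi+\eta .$$
Hence this set also contains $(a,b)$.

(ii) *If $\rho$ favors $(v,w)$, then so does $\rho^*(x)=\int_{-h}^h\rho(x-zw)\,dz$.*

The function $\rho^*$ is even and log-concave. Fix $\alpha,\beta\ge0$. The function $\psi(z)=\rho(\alpha v+zw)-\rho(\alpha v-zw)$ is odd, and it is nonnegative for $z\ge0$. Therefore
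$$\rho^*(\alpha v+\beta w)-\rho^*(\alpha v-\beta w)=\int_{\beta-h}^{\beta+h}\psi(z)\,dz=\int_{|\beta-h|}^{\beta+h}\psi(z)\,dz\ge0 .$$

Now relabel so that $b_1<\dots<b_k$, and put $v_i=(1,b_i)$. Let $\rho_2$ be the indicator function of the parallelogram $\{z_1v_1+z_2v_2:|z_1|\le h_1,\ |z_2|\le h_2\}$, and define
$$\rho_j(x)=\int_{-h_j}^{h_j}\rho_{j-1}(x-zv_j)\,dz\qquad(3\le j\le k).$$
Clearly $\rho_2$ favors $(v_1,v_2)$. Suppose $\rho_{j-1}$ favors $(v_1,v_{j-1})$. As $v_{j-1}$ is a convex combination of $v_1$ and $v_j$, fact (i) shows that $\rho_{j-1}$ favors $(v_1,v_j)$. By (ii), so does $\rho_j$. Thus $\rho_k$ favors $(v_1,v_k)$, and by (i) it favors the standard basis.

Finally, $u=\sum b_iz_i$ and $z_3,\dots,z_k$ are affine coordinates on the hyperplane $\sum z_i=t$. Integrating out $z_3,\dots,z_k$ shows that $\varphi(u)$ is a constant multiple of $\rho_k(t,u)$. $\square$

## 3. The comparison of spectra

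Expand $p$ in an orthonormal eigenbasis of $A^*A$ and put $D_i=|p_i|^2/\|p\|^2$. The direction of $p$ is distributed like that of a standard complex Gaussian vector, whose squared moduli are independent exponential variables. Hence $D$ is uniformly distributed on the simplex $\{x\ge0:\sum x_i=1\}$. Define $\widetilde D$ in the same way from $\widetilde p$. With $c=C^2$ and $\lambda=\lambda(A)$,
$$F(A,C)=\mathbb P(\lambda\cdot D>c\,\lambda\cdot\widetilde D).\tag{3.1}$$

*Proof of Theorem 1.1.* Put $Y=c\widetilde D-D$, $G=c\widetilde D+D$, and $t=c-1>0$. Then (3.1) equals $f(\lambda):=\mathbb P(\lambda\cdot Y<0)$. We regard $f$ as a symmetric function of all nonzero vectors $\lambda\ge0$. Since $Y$ has a density on the hyperplane $\sum y_i=t$, we have $\mathbb P(\lambda\cdot Y=0)=0$, and so $f$ is continuous.

If $\lambda\prec\lambda'$, then $\lambda$ arises from $\lambda'$ by finitely many steps that move two entries toward each other while preserving their sum [9, Chapter 2]. It therefore suffices to prove that, for $a>0$,
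$$\tau\mapsto f(a+\tau,a-\tau,\lambda_3,\dots,\lambda_n)\quad\text{is nondecreasing on }[0,a].\tag{3.2}$$
By continuity, we may assume that $a,\lambda_3,\dots,\lambda_n$ are distinct.

The pair $(G,Y)$ is uniformly distributed on the polytope
$$|y_i|\le g_i\quad(1\le i\le n),\qquad\sum g_i=c+1,\qquad\sum y_i=t.$$
Replace $G_1,G_2,Y_1,Y_2$ by
$$G_0=G_1+G_2,\quad H=G_1+|Y_2|,\quad Z=Y_1+Y_2,\quad V=Y_1-Y_2 .$$
This is a piecewise linear bijection with constant Jacobian. Because $|y_1|+|y_2|=\max(|z|,|v|)$, the constraints become
$$h\le g_0,\qquad g_0+g_3+\dots+g_n=c+1,\qquad|v|\le h,$$
$$|z|\le h,\qquad|y_i|\le g_i\quad(i\ge3),\qquad z+y_3+\dots+y_n=t.\tag{3.3}$$

Condition on $G_0,H,G_3,\dots,G_n$, and denote conditional probabilities by $\mathbb P'$. Then $V$ is uniform on $[-H,H]$. It is independent of $(Z,Y_3,\dots,Y_n)$, which is uniform on the slice (3.3) of a box. For the vector in (3.2),
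$$\lambda\cdot Y=L+\tau V,\qquad L=aZ+\lambda_3Y_3+\dots+\lambda_nY_n .$$
Consequently,
$$\mathbb P'(\lambda\cdot Y<0)=\frac1{2H}\int_0^H\Phi(\tau v)\,dv,\qquad\Phi(u)=\mathbb P'(L<u)+\mathbb P'(L<-u).$$

If $n\ge3$, then almost surely Lemma 2.1 applies and gives $\Phi'(u)=\varphi(u)-\varphi(-u)\ge0$ for almost all $u\ge0$. If $n=2$, then $L=at$ is a positive constant. In both cases $\Phi$ is nondecreasing on $[0,\infty)$. Taking expectations proves (3.2). $\square$

*Proof of Corollary 1.2.* The entries of $\lambda(A)$ are at most $1/s$. Hence
$$\lambda(A)\prec s^{-1}(1,\dots,1,s-k,0,\dots,0)\prec k^{-1}(1,\dots,1,0,\dots,0),$$
with $k$ ones in both vectors. Also, $\lambda(A)$ majorizes the vector with ${\rm rank}\,A$ equal nonzero entries. Theorem 1.1 now gives the extremal property and the first two inequalities in (1.2).

For the third, let $k<n$. The density of $\log B$ is proportional to $e^{kx}(1-e^x)^{n-k-1}$ on $x<0$, and so it is log-concave. Thus $R=\log(B/\widetilde B)$ has an even log-concave density. This implies $\mathbb P(|R|>u)\le\mathbb P(|R+x|>u)$ for all real $x$ and $u>0$.

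Let $\Gamma,\widetilde\Gamma$ be gamma variables of shape $n$, independent of each other and of $B,\widetilde B$. Then $B\Gamma$ and $\widetilde B\widetilde\Gamma$ are independent gamma variables of shape $k$. Take $x=\log(\Gamma/\widetilde\Gamma)$ and $u=\log c$. With $q=1/(1+c)<1/2$, symmetry gives
$$\Psi_{n,k}(C)\le\mathbb P(B\Gamma>c\widetilde B\widetilde\Gamma)=\mathbb P({\rm Beta}(k,k)<q)=\sum_{j=k}^{2k-1}\binom{2k-1}jq^j(1-q)^{2k-1-j}.$$
The sum is at most $2^{2k-2}q^k(1-q)^{k-1}$, which is the fourth expression in (1.2). The last inequality in (1.2) follows from $4(1-q)\ge2$.

Finally, $\lambda\cdot D\ge D_1/s$, and $\mathbb P(D_1>x)=(1-x)_+^{n-1}$ is convex for $x\ge0$. Since $\mathbb E(\lambda\cdot\widetilde D)=1/n$, Jensen's inequality gives (1.3). $\square$

## 4. Asymptotic rates

Consider nonzero operators $A=A_M$ on $\mathbb C^n$, where $n=n(M)\to\infty$. We call the sequence *well conditioned in probability* if $F(A,C_M)\to0$ for some $C_M>1$ with $C_M\to1$. This is the conclusion of [3, Theorems 6.1, 8.1, 9.1].

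**COROLLARY 4.1.** *The sequence is well conditioned in probability if and only if $s(A)\to\infty$. In that case $F(A,C_M)\to0$ whenever $(C_M-1)\sqrt{s(A)}\to\infty$. Otherwise $\limsup F(A,C)>0$ for every fixed $C>1$.*

*Proof.* We have $((1+C^2)/(2C))^2\ge1+(C-1)^2/4$, so (1.2) proves sufficiency. If $s(A)\le s_0$ along a subsequence, then (1.3) gives $\limsup F(A,C)\ge e^{-C^2s_0}$. $\square$

For $0<\theta<1$ and $0<x<1/\theta$, put
$$I_\theta(x)=-\log x-\frac{1-\theta}\theta\log\frac{1-\theta x}{1-\theta},$$
and let $I_0(x)=x-1-\log x$ be the limit as $\theta\to0$. These functions are strictly convex, with $I_\theta(1)=I_\theta'(1)=0$ and $I''_\theta(1)=1/(1-\theta)$. Keeping $c=C^2$, define
$$J_\theta(C)=\min_x\big(I_\theta(x)+I_\theta(cx)\big)>0 .$$
Differentiation leads to $2\theta cx^2-(1+\theta)(1+c)x+2=0$, and the minimum is attained at
$$x_*=\frac4{(1+\theta)(1+c)+\sqrt{(1+\theta)^2(1+c)^2-16\theta c}}.$$
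In particular, $J_\theta(C)$ is continuous in $\theta\in[0,1)$, and $J_0(C)=2\log\frac{1+C^2}{2C}$.

**THEOREM 4.2.** *Let $\sigma=\sigma_M\le s(A)$, $\sigma\to\infty$, and $\sigma/n\to\theta\in[0,1)$. Fix $C>1$, and let $(C_M-1)\sqrt\sigma\to\tau\in(0,\infty)$. Then*
$$F(A,C)\le e^{-\sigma(J_\theta(C)+o(1))},\qquad F(A,C_M)\le\frac12\,{\rm erfc}\Big(\frac\tau{\sqrt{1-\theta}}\Big)+o(1).\tag{4.1}$$
*Both relations are equalities if $\lambda=\lambda(A)$ satisfies*
$$\liminf\ \sigma\sum_i\lambda_i^2\ge1.\tag{4.2}$$

*Proof.* Put $k=\lfloor\sigma\rfloor$ and $\vartheta=k/n$. Let $\xi=B/\vartheta$ and $\widetilde\xi=\widetilde B/\vartheta$, where $B,\widetilde B$ are independent ${\rm Beta}(k,n-k)$ variables, and set
$$P_\varepsilon(C)=\mathbb P\big(\xi+\varepsilon>C^2(\widetilde\xi+\varepsilon)\big).$$
Since $\lambda_i\le1/k$, Theorem 1.1 gives $F(A,\cdot)\le P_0$.

Assume (4.2) and put $\omega=\lambda_1+\dots+\lambda_k$. The numbers $\sigma\lambda_i$ lie in $[0,1]$ and have sum less than $k+1$. Therefore
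$$\sigma\sum\lambda_i^2\le\lambda_1+\dots+\lambda_{k+1}\le\omega+1/\sigma,$$
and so $\omega\to1$. Replace the first $k$ entries of $\lambda$ by their mean, and do the same with the last $n-k$. The new vector is majorized by $\lambda$. Its scalar product with $D$ is distributed as a positive multiple of $\xi+\varepsilon$, where $\varepsilon=(1-\omega)/(\omega-\vartheta)\to0$. By Theorem 1.1, $F(A,\cdot)\ge P_\varepsilon$.

It remains to show that $P_\varepsilon$ has exactly the asymptotics on the right of (4.1) whenever $0\le\varepsilon\to0$. By Stirling's formula, the density of $\xi$ is
$$a_k\,\frac{e^{-kI_\vartheta(x)}}{x(1-\vartheta x)}\quad(0<x<1/\vartheta),\qquad a_k\sim\sqrt{\frac{k(1-\theta)}{2\pi}}.\tag{4.3}$$

The convex function $I_\vartheta(x)+I_\vartheta(\widetilde x)$ has its minimum at $(1,1)$. It is therefore at least $J_\vartheta(C)$ in the region $x>c\widetilde x$. Moreover,
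$$\int_0^{1/\vartheta}\frac{e^{-I_\vartheta(x)}}{x(1-\vartheta x)}\,dx=(1-\vartheta)^{-1/\vartheta}=O(1).$$
Hence $P_\varepsilon(C)\le P_0(C)\le O(k)\,e^{-(k-1)J_\vartheta(C)}$.

Conversely, given $\eta>0$, choose a closed square near $(cx_*,x_*)$, inside the region $x>c\widetilde x$, on which $I_\theta(x)+I_\theta(\widetilde x)<J_\theta(C)+\eta$. For large $M$, this square lies in the set defining $P_\varepsilon(C)$. Integrating the product of the densities (4.3) over it gives $P_\varepsilon(C)\ge e^{-k(J_\theta(C)+2\eta)}$ for large $M$. This proves the first asymptotic formula.

Finally, (4.3) shows that the density of $\sqrt k(\xi-1)$ converges pointwise to the centered normal density of variance $1-\theta$. The event defining $P_\varepsilon(C_M)$ is
$$\sqrt k(\xi-\widetilde\xi)>\sqrt k\,(C_M^2-1)(\widetilde\xi+\varepsilon).$$
The left side is asymptotically centered normal with variance $2(1-\theta)$, and the right side tends to $2\tau$ in probability. This proves the second formula. $\square$

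## 5. Toeplitz systems

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $a\in L^2(\mathbb T^d)$ with Fourier coefficients $a_\ell$, let $T_N(a)=(a_{j-k})$, where $j,k\in\{1,\dots,N\}^d$, and put $n=N^d$. For bounded symbols, [3, Theorem 2.1] gives a failure probability $O(1/n)$.

**THEOREM 5.1.** *For every nonzero $a\in L^2(\mathbb T^d)$, the sequence $T_N(a)$ is well conditioned in probability. If $a$ is bounded and $\theta=\|a\|_2^2/\|a\|_\infty^2<1$, then for fixed $C>1$,*
$$F(T_N(a),C)\le e^{-n(\theta J_\theta(C)+o(1))}.$$
*Equality holds if $a$ is the indicator function of a set of measure $\theta$.*

*Proof.* Write $T=T_N(a)$. By monotone convergence,
$$\frac{\|T\|_{\rm F}^2}n=\sum_{\ell\in\mathbb Z^d}|a_\ell|^2\prod_{i=1}^d\Big(1-\frac{|\ell_i|}N\Big)_+\to\|a\|_2^2.\tag{5.1}$$
For every bounded $b$ we have $\|T\|\le\|b\|_\infty+\sqrt n\,\|a-b\|_2$. Hence $\|T\|^2=o(n)$, and Corollary 4.1 applies.

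For bounded $a$, use Theorem 4.2 with $\sigma=\|T\|_{\rm F}^2/\|a\|_\infty^2$. If $a$ is an indicator function, then $0\le T\le I$, ${\rm tr}\,T=\theta n$, and ${\rm tr}\,T^2\sim\theta n$. Since $0\le x-x^4\le3(x-x^2)$ on $[0,1]$, we get ${\rm tr}\,T^4\sim\theta n$. This gives (4.2). $\square$

## 6. Sampling matrices and their norms

Fix $d$. For $M\ge1$, put $N=2M+1$ and $n=N^d$. Given knots $x_1,\dots,x_r\in\mathbb T^d$, let
$$U=(e^{2\pi ik\cdot x_j})_{1\le j\le r,\ k\in\{-M,\dots,M\}^d}.$$
Thus $Up$ is the vector of samples of $p(x)=\sum_kp_ke^{2\pi ik\cdot x}$. Distances on $\mathbb T^d$ are measured in the maximum norm. In asymptotic statements, $M\to\infty$ and the knots depend on $M$.

The first lemma is the known large sieve inequality with Selberg's constant. We include its short proof.

**LEMMA 6.1.** *If the mutual distances of the knots are at least $\mu\in(0,1]$, then $\|U\|^2\le(2M+1/\mu)^d$.*

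*Proof.* Selberg's majorant [10], [14] is a continuous function $S\ge1_{[-M,M]}$ on $\mathbb R$ with $S(x)=O(x^{-2})$, $\widehat S(0)=2M+1/\mu$, and $\widehat S(\xi)=0$ for $|\xi|\ge\mu$. By Poisson summation, $\sum_{k\in\mathbb Z}S(k)e^{-2\pi ik\xi}$ equals $\widehat S(0)$ at $\xi=0$ and vanishes if ${\rm dist}(\xi,\mathbb Z)\ge\mu$. Therefore
$$\|U^*z\|^2\le\sum_{k\in\mathbb Z^d}S(k_1)\cdots S(k_d)\Big|\sum_jz_je^{-2\pi ik\cdot x_j}\Big|^2=(2M+1/\mu)^d\|z\|^2.\qquad\square$$

Now let the knots be arbitrary, and let $W={\rm diag}(w_1,\dots,w_r)$ with $w_j>0$ and $\sum w_j=1$. Divide $\mathbb T^d$ into the $n$ half-open grid cubes of side $1/N$. Let $q_i$ be the total weight of the knots in the $i$th cube, and put
$$Q=\max_iq_i,\qquad Q_2=\sum_iq_i^2 .$$
Norm bounds in terms of the largest local mass go back to Donoho and Logan [5].

**LEMMA 6.2.** *The matrix $T=U^*WU$ satisfies ${\rm tr}\,T=n$ and*
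$$(2/\pi)^{2d}nQ\le\|T\|\le6^dnQ,\qquad(2/\pi^2)^dn^2Q_2\le\|T\|_{\rm F}^2\le4^dn^2Q_2 .$$

*Proof.* The diagonal entries of $T$ equal $1$, and $\langle Tp,p\rangle=\sum w_j|p(x_j)|^2$. The Dirichlet kernel $K(x)=\prod_{i=1}^d\sin(\pi N\xi_i)/\sin(\pi\xi_i)$, where $x=(\xi_1,\dots,\xi_d)$, satisfies
$$|K(x)|\ge(2/\pi)^dn\quad\text{for }\|x\|_\infty\le1/(2N).\tag{6.1}$$
Take $p(x)=K(x-z)$, where $z$ is the center of a cube of weight $Q$. Then $\|p\|^2=n$, and the lower bound for $\|T\|$ follows.

For the upper bound, let $z_i$ maximize $|p|$ on the closure of the $i$th cube. Color the $N$ intervals of the circle with three colors so that neighbors differ. This splits the points $z_i$ into $3^d$ classes, each with mutual distances at least $1/N$. By Lemma 6.1,
$$\langle Tp,p\rangle\le Q\sum_i|p(z_i)|^2\le Q\,3^d(2N)^d\|p\|^2 .$$

Next, $\|T\|_{\rm F}^2=\sum_{h,j}w_hw_j|K(x_h-x_j)|^2$. Split each cube into $2^d$ congruent subcubes and keep only the pairs of knots in a common subcube. Then (6.1) and the Cauchy–Schwarz inequality give the lower bound.

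If the cubes containing $x$ and $x'$ have indices differing by $\ell\in\{-M,\dots,M\}^d$ modulo $N$, then $|K(x-x')|^2\le n^2\prod_i\omega(\ell_i)$. Here $\omega(j)=1$ for $|j|\le1$, and $\omega(j)=1/(4(|j|-1)^2)$ otherwise. Since $\sum_j\omega(j)\le3+\pi^2/12<4$, the upper bound follows from $2q_iq_{i'}\le q_i^2+q_{i'}^2$. $\square$

## 7. The system $Up=y$

Let $r\ge2$, and let $\mu$ be the least distance between two knots. We impose the separation condition
$$\mu\ge\gamma r^{-1/d}\tag{7.1}$$
with a fixed $\gamma>0$. Comparing volumes shows that $\gamma\le1$. Theorem 6.1 of [3] states that $U$ is well conditioned in probability if (7.1) holds and
$$\gamma_2M^{1/2+\eta}\le r^{1/d}\le\gamma_3\exp(M^{1/3})$$
with positive constants $\gamma_2,\gamma_3,\eta$. Its proof bounds the failure probability by a negative power of $M$.

**THEOREM 7.1.** *Assume (7.1) and put*
$$\sigma=\Big(\frac1{r^{1/d}}+\frac1{\gamma N}\Big)^{-d}\ \ge\ 2^{-d}\min(r,\gamma^dn).$$

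(a) *For all $M\ge1$ and $C>1$,*
$$\mathbb P\big(\|\Delta p\|\le C\|\Delta y\|\big)\ge1-\frac12\Big(\frac{2C}{1+C^2}\Big)^{2\lfloor\sigma\rfloor}.$$
*The sequence $U$ is well conditioned in probability if and only if $r\to\infty$. In that case $F(U,C_M)\to0$ whenever $(C_M-1)\sqrt{\min(r,n)}\to\infty$.*

(b) *Let $r\to\infty$ and $r/n\to0$. If $C>1$ is fixed and $(C_M-1)\sqrt r\to\tau\in(0,\infty)$, then for every sequence of knots satisfying (7.1),*
$$F(U,C)=\Big(\frac{2C}{1+C^2}\Big)^{(2+o(1))r},\qquad F(U,C_M)\to\frac12\,{\rm erfc}(\tau).$$

(c) *Let $r/n\to\infty$ and $\theta=\gamma^d<1$. If $C>1$ is fixed and $(C_M-1)\sqrt{\theta n}\to\tau\in(0,\infty)$, then*
$$F(U,C)\le e^{-n(\theta J_\theta(C)+o(1))},\qquad F(U,C_M)\le\frac12\,{\rm erfc}\Big(\frac\tau{\sqrt{1-\theta}}\Big)+o(1).$$
*For every such sequence $r=r(M)$ there are knots, satisfying (7.1) for all large $M$, for which both relations are equalities.*

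*Proof.* We have $\|U\|_{\rm F}^2=rn$. By Lemma 6.1, $\|U\|^2\le(N+r^{1/d}/\gamma)^d=rn/\sigma$. Thus $\sigma\le s(U)\le r$, and (a) follows from (1.2) and Corollary 4.1.

In case (b), $\sigma\sim r$ and $\sigma/n\to0$. The vector $\lambda(U)$ has at most $r$ nonzero entries, so $\sum\lambda_i^2\ge1/r$. Hence (4.2) holds, and Theorem 4.2 applies with $\theta=0$.

In case (c), $\sigma\sim\theta n$, and Theorem 4.2 gives the upper bounds. To attain them, put $m=\lceil r^{1/d}\rceil$ and choose any $r$ points of the grid
$$\gamma r^{-1/d}\{0,\dots,m-1\}^d .$$
Since $m\gamma r^{-1/d}\to\gamma<1$, these points satisfy (7.1) on the torus for large $M$. Since $m^d/r\to1$, the measures $\nu=r^{-1}\sum\delta_{x_j}$ converge weakly to the measure with density $a=\theta^{-1}1_{[0,\gamma]^d}$.

The matrix $U^*U/r$ has the entries $\widehat\nu(k-\ell)$ and the trace $n$. Counting entries as in (5.1), and using Fatou's lemma and Parseval's identity, we obtain
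$$\liminf\ n\sum_i\lambda_i^2=\liminf\sum_{\ell\in\mathbb Z^d}|\widehat\nu(\ell)|^2\prod_{i=1}^d\Big(1-\frac{|\ell_i|}N\Big)_+\ge\|a\|_2^2=\frac1\theta .$$
This is (4.2). $\square$

## 8. The system $\sqrt W\,Up=y$

We now drop the separation condition. Equal weights give the system of Section 7.

**THEOREM 8.1.** *For arbitrary knots and weights and all $C>1$,*
$$\Big(1-\frac{(\pi/2)^{2d}C^2}{nQ}\Big)_+^{n-1}\le F(\sqrt W\,U,C)\le\frac12\Big(\frac{2C}{1+C^2}\Big)^{2\lfloor6^{-d}/Q\rfloor}.$$
*The sequence $\sqrt W\,U$ is well conditioned in probability if and only if $Q\to0$.*

*Proof.* Lemma 6.2 gives $6^{-d}/Q\le s(\sqrt W\,U)\le(\pi/2)^{2d}/Q$. Apply Corollaries 1.2 and 4.1. $\square$

For equal weights, the condition says that the largest fraction of the knots in one cube of side $1/N$ tends to zero.

Next suppose that every point of the torus is within distance $\delta/2$ of a knot, and that the weights are the volumes of the regions of a Voronoi partition. Then $Q\le(1/N+\delta)^d$, so $\delta\to0$ suffices. The hypothesis in [3, Theorem 7.1] is $\delta=O(1/M)$. Under that hypothesis, the failure probability tends to zero as soon as $(C_M-1)M^{d/2}\to\infty$.

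This last condition cannot be relaxed to $C_M=1+O(M^{-d/2})$, which is the rate stated in [3, Theorem 7.1]. Indeed, take the grid of mesh $1/M$ with its equal weights. Then $r=M^d$, and the failure probability is at least $\Psi_{n,r}$ by (1.2). Theorem 4.2, applied to a projection of rank $r$, shows that $\Psi_{n,r}(1+\tau M^{-d/2})$ has a positive limit for each $\tau>0$.

## 9. The systems $U^*Up=y$ and $UU^*p=y$

Here $Q$ and $Q_2$ refer to equal weights. For $UU^*$, the vectors $p,\widetilde p$ are drawn from balls in $\mathbb C^r$. The following result removes the growth restrictions of [3, Theorems 8.1 and 9.1].

**THEOREM 9.1.** *Let $r\to\infty$, and let $A=U^*U$ or $A=UU^*$. Then $A$ is well conditioned in probability if and only if $Q_2/Q^2\to\infty$. This is always the case under (7.1), and then, for all $C>1$,*
$$F(A,C)\le\frac12\Big(\frac{2C}{1+C^2}\Big)^{2\lfloor(\gamma/2)^{2d}\min(r,n)\rfloor}.$$

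*Proof.* The two matrices have the same stable rank. By Lemma 6.2, it lies between two positive multiples of $Q_2/Q^2$, with constants depending only on $d$. The criterion therefore follows from Corollary 4.1.

Under (7.1), with $\lambda=\lambda(U)$,
$$s(A)=\frac{\sum\lambda_i^2}{\lambda_1^2}\ge\frac{s(U)^2}{\min(r,n)}\ge\frac{\sigma^2}{\min(r,n)}\ge(\gamma/2)^{2d}\min(r,n).$$
Now use (1.2). $\square$

## 10. Example and limitations

For the weighted linogram grid, [3, Section 10] uses the estimate $\|U^*WU\|\le(2+e^\pi)^2$. This bound lies between $632$ and $633$. Take $M=1000$, so that $n=2001^2$. Inequality (10.2) of [3] requires $\varepsilon<1/632$, and the probability it guarantees is then below $0.65$, however large the constant.

The same norm estimate gives $s\ge6325$, and (1.2) yields
$$\mathbb P\big(\|\Delta p\|\le1.017\,\|\Delta y\|\big)>0.9,\qquad\mathbb P\big(\|\Delta p\|\le1.1\,\|\Delta y\|\big)>1-10^{-25}.$$

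Three restrictions remain. When $r$ and $n$ are of the same order, Theorem 7.1(a) gives exponential decay, but we have not determined the exact worst-case exponent. The proof of Theorem 1.1 uses complex scalars through the uniform distribution of $D$. Finally, as in (1.1), it is the perturbation of $p$ that is isotropic, and the results make no assertion about isotropic noise added to $y$.
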